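# Model Checking Fresh HML through the Ordinary μ-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandukara and Tzevelekos gave an exponential upper bound for model checking μFHML, a Hennessy-Milner logic with recursion and fresh names, on fresh-orbit-finite labelled transition systems. We give a short proof, with a slightly better bound. Once the values of variables are stored in the model, the logic becomes the ordinary modal μ-calculus, and the model has an explicit finite quotient. We use the same permutation oracle as the original proof, and state two assumptions that it makes tacitly. Successors can be listed efficiently, and transitions ignore the size of the history beyond a given threshold. Both hold for fresh-register automata. With no threshold at all, the problem is undecidable.

## 1 Introduction

Systems that handle channels, references or session keys have infinitely many states, but often only finitely many up to renaming. Register automata [11] are the standard example. Fresh-register automata (FRAs) [13] can also demand a name that has never occurred. Their configurations must then record the *history*, the set of names seen, and so are infinite in number even up to renaming.

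Bandukara and Tzevelekos [3] describe such behaviour by *fresh labelled transition systems* (FLTSs), and specify it in a logic called μFHML. Suppose that the states of an FLTS form $n$ orbits and hold at most $r$ names each. Let $\phi_0$ be a formula with alternation depth $d$ and at most $\|\phi_0\|$ nested bound value variables. Put

$$M=|\mathrm{supp}(\phi_0)|+\|\phi_0\|,\qquad N=M+r,\qquad K=n\,(N+1)^{M+1}.$$

The main theorem of [3] bounds the time for model checking by

$$O\big(B_0^{\log d+6}+(|\phi_0|+\Phi(M)+r)\max(N+2,n)\,B_0^2\big),\qquad B_0=|\phi_0|\,K\,\frac{M!}{|\mathrm{supp}(\phi_0)|!},\tag{1}$$

where $\Phi$ is the cost of an oracle that compares states up to renaming.

Their proof eliminates negation, builds an infinite parity game on substituted formulas, and proves that game adequate. It then passes to a game with bounded histories, using bisimulations up to renaming, and from there to a game of orbits. The bound requires counting orbits of formula closures and of products, and an algorithm for matching formulas up to renaming.

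We keep the formula fixed and store the values of its variables in the model. The proof then has three steps.

- We give each configuration with stored values a *type*, and observe that there are at most $4K$ types (Lemma 7).
- We check that having the same type is a bisimulation (Lemma 8).
- By one induction, we show that μFHML is the ordinary μ-calculus on the finite structure of types (Lemma 10).

This gives decidability without any games. The classical algorithm for finite structures then gives the bound

$$O\big((|\phi_0|K)^{\log d+6}+n\,|\phi_0|\,K^2\,\Phi(M)\big).\tag{2}$$

Each term of (2) is at most the corresponding term of (1).

We make two assumptions, both used without being stated in the proof of (1). First, transitions do not depend on the size of the history once it reaches $N+1$. The definition of FLTS does not ensure this, and the theorem is false if the assumption is simply dropped (Remark 3). Second, the successors of a configuration under a label can be listed in $O(K)$ steps. In (1) the moves from a position are charged at $\max(N+2,n)\le 2K$. All comparisons with [3] refer to the June 2025 preprint.

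#### Related work

The closest work besides [3] is that of Eberhart and Klin [7]. They decide model checking for a history-dependent nominal μ-calculus by keeping only the locally relevant part of the history. Our types rest on that idea, with the cut-off $N+1$ taken from [3]. Without histories, finite abstractions up to renaming are used by Klin and Łełyk [12] and by Calvanese et al. [6].

Reading quantifiers as modalities over variable assignments is an old idea [2], and has also been used for fixpoint logic [1]. Numbering variables by level is due to de Bruijn [5], and the "some/any" property of the fresh quantifier to Gabbay and Pitts [9]. That this quantifier reduces to a freshness test is remarked in [3]. Our contribution is to combine these ideas so that nominal games, and all counting and matching of formulas, become unnecessary.

## 2 Nominal sets and FLTSs

Fix a countably infinite set $\mathbb A$ of ***names***. Permutations of $\mathbb A$ are assumed to move only finitely many names, and $(a\ b)$ swaps $a$ and $b$. A ***nominal set*** [9] is a set with a permutation action in which each element $x$ is *supported* by a finite set of names: every permutation fixing those names fixes $x$. The least such set is $\mathrm{supp}(x)$. A relation is *equivariant* if all permutations preserve it.

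A *label* is a pair $(t,\vec a)$ of a tag and a tuple of names, whose length is the arity of the tag.

**Definition 1** ([3]). An ***FLTS*** $\mathcal L$ has a nominal set $\mathcal S$ of states, a nominal set of labels, and an equivariant labelled transition relation on *configurations*. These are pairs $(s,H)$ with $s\in\mathcal S$ and $H\supseteq\mathrm{supp}(s)$ a finite set of names. Every transition has the form

$$(s,H)\xrightarrow{\ell}(s',H\cup\mathrm{supp}(\ell))\qquad\text{with }\mathrm{supp}(s')\subseteq\mathrm{supp}(s)\cup\mathrm{supp}(\ell),$$

and we abbreviate it to $(s,H)\xrightarrow{\ell}s'$. The system is *fresh-orbit-finite* if its states and labels form finitely many orbits. Its *register index* is then $r=\max_s|\mathrm{supp}(s)|$.

The definition in [3] also asks that the set of transitions from $(s,H)$ be invariant under permutations that fix $\mathrm{supp}(s)$ pointwise and $H$ setwise. Such permutations fix $(s,H)$, so this follows from equivariance.

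**Definition 2.** An FLTS has ***threshold*** $c$ if

$$(s,H)\xrightarrow{\ell}s'\iff(s,H')\xrightarrow{\ell}s'$$

for all $s'$, $\ell$ and configurations $(s,H),(s,H')$ such that $H\cap\mathrm{supp}(\ell)=H'\cap\mathrm{supp}(\ell)$ and $\min(|H|,c)=\min(|H'|,c)$.

A system with threshold $c$ has every larger threshold. An FRA consults its history only to ask whether the input name belongs to it, so its FLTS has threshold $0$.

**Remark 3.** Threshold $N+1$ is used in [3] in the modal case of the proof that the history-bounding relation is a nom-bisimulation. There, transitions are transferred between a long history and a subset of $N+1$ of its names.

Some such assumption is necessary. Given a Turing machine, take a single state $s$ with empty support and two tags. The unary tag $\mathsf{tick}$ is always enabled. The nullary tag $\mathsf{halt}$ is enabled at $(s,H)$ iff the machine stops within $|H|$ steps. This is a fresh-orbit-finite FLTS with computable successors. In the logic of the next section, $(s,\emptyset)$ satisfies

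$$\mu X.\big(\langle\mathsf{halt}\rangle\top\lor\textstyle\bigvee_x\langle\mathsf{tick},x\rangle X\big),\qquad\text{where }\top\text{ is }\textstyle\bigvee_x x=x,$$

iff the machine stops.

Algorithms access $\mathcal L$ through two procedures. Operations on names have unit cost, and states come with their supports.

- The *permutation oracle* of [3] takes states $s,s'$ and repetition-free tuples $\vec a,\vec b$ of equal length at most $k$. In time $\Phi(k)$ it returns $\pi$ with $\pi\cdot s=s'$ and $\pi\cdot\vec a=\vec b$, or reports that none exists.
- *Successor listing* takes $(s,H)$ and $\ell$, and lists the states $s'$ with $(s,H)\xrightarrow{\ell}s'$. We call it only with $|H|\le N+1$ and $|\mathrm{supp}(\ell)|\le M$.

## 3 The logic μFHML

**Definition 4** ([3]). A *value* $u$ is a name or a value variable $x$. Formulas are given by

$$\phi::=u=u\mid\phi\lor\phi\mid\neg\phi\mid\textstyle\bigvee_x\phi\mid\text{И}x.\phi\mid\langle t,\vec u\rangle\phi\mid X(\vec u)\mid(\mu X(\vec x).\phi)(\vec u).$$

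Tuples respect the arities of tags and recursion variables. An even number of negations separates each occurrence of $X$ from its binder. A formula is *firm* if no value variable is free, and *closed* if no recursion variable is free.

An assignment $\xi$ sends finitely many recursion variables $X$ to finitely supported functions from $\mathbb A^{\mathrm{ar}(X)}$ to sets of configurations. A firm formula denotes a set $[\![\phi]\!]_\xi$ of configurations. Equality, $\lor$ and $\neg$ have their Boolean meaning, and

$$\begin{aligned}
[\![\textstyle\bigvee_x\phi]\!]_\xi&=\textstyle\bigcup_{a\in\mathbb A}[\![\phi\{a/x\}]\!]_\xi,\\
[\![\text{И}x.\phi]\!]_\xi&=\{(s,H)\mid(s,H)\in[\![\phi\{a/x\}]\!]_\xi\text{ for some }a\notin H\cup\mathrm{supp}(\phi,\xi)\},\\
[\![\langle\ell\rangle\phi]\!]_\xi&=\{(s,H)\mid(s,H)\xrightarrow{\ell}(s',H')\text{ for some }(s',H')\in[\![\phi]\!]_\xi\},\\
[\![X(\vec a)]\!]_\xi&=\xi(X)(\vec a),\\
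[\![(\mu X(\vec x).\phi)(\vec a)]\!]_\xi&=(\mathrm{lfp}\,F)(\vec a),\qquad\text{where }F(f)(\vec b)=[\![\phi\{\vec b/\vec x\}]\!]_{\xi[X\mapsto f]}.
\end{aligned}$$

We recall why this is well defined. The following observations are made together, by induction on formulas. No clause singles out a name, so $\pi\cdot[\![\phi]\!]_\xi=[\![\pi\cdot\phi]\!]_{\pi\cdot\xi}$. Swapping two names outside $H\cup\mathrm{supp}(\phi,\xi)$ therefore shows that, if one of them is a witness for И, all are. Hence

$$(s,H)\in[\![\text{И}x.\phi]\!]_\xi\iff(s,H)\in[\![\phi\{a/x\}]\!]_\xi\text{ for all but finitely many }a.\tag{3}$$

In this form И is visibly monotone, so $F$ is monotone as usual. Its least fixpoint is reached by transfinite iteration from the everywhere empty function $\bot$, and every stage is supported by $\mathrm{supp}(\phi,\xi)$.

The *size* $|\phi|$ is, up to a constant factor that will not matter, the number of symbols in $\phi$. The *bounding depth* $\|\phi\|$ is the largest number of value variables bound along a branch of its syntax tree.

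*Alternation depth* is defined as for the ordinary μ-calculus [4]. Regard a binder under an odd number of negations as a $\nu$. Let $X$ precede $Y$ if $X$ is free in the body of $Y$, close transitively, and take the length of a longest chain alternating between $\mu$ and $\nu$. We take $d=1$ for formulas without fixpoints. Logarithms are binary.

## 4 Types and model checking

Fix a closed firm formula $\phi_0$ and a fresh-orbit-finite FLTS $\mathcal L$. Let $n,r,M,N,K$ be as in the introduction, and assume that $\mathcal L$ has threshold $N+1$.

We first name the variables systematically. Make the recursion variables of different binders distinct. List the $m$ names of $\phi_0$ as $\vec a_0$, and replace them by variables $x_1,\dots,x_m$, regarded as in scope everywhere. Rename the bound value variables so that a binder with $x_1,\dots,x_k$ in scope binds the next ones, starting at $x_{k+1}$. Call the result $\phi$.

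Each subformula occurrence $\psi$ of $\phi$ now has a ***level*** $k\le M$, the variables in scope being $x_1,\dots,x_k$. For $\rho\in\mathbb A^k$, write $\psi[\rho]$ for the result of substituting $\rho_i$ for $x_i$, and likewise for tuples and labels. Thus $\phi[\vec a_0]$ is $\phi_0$ up to renaming of bound variables. Let $k(X)$ be the level of the subformula $(\mu X(\vec x).\psi)(\vec u)$ that binds $X$.

**Definition 5.** A ***point*** is a triple $p=(s,H,\rho)$, where $(s,H)$ is a configuration and $\rho$ is a tuple of at most $M$ names. Let $U(p)$ consist of $\mathrm{supp}(s)$ and the entries of $\rho$, so that $|U(p)|\le N$. Points have three kinds of *moves*:

$$\begin{aligned}
(s,H,\rho)&\xrightarrow{\mathsf{push}}(s,H,\rho a)&&\text{for any }a\in\mathbb A,\text{ if }|\rho|<M;\\
(s,H,\rho)&\xrightarrow{\mathsf{set}(\vec u)}(s,H,\vec u[\rho])&&\text{if }|\vec u|\le M;\\
(s,H,\rho)&\xrightarrow{t,\vec u}(s',H',\rho)&&\text{if }(s,H)\xrightarrow{t,\vec u[\rho]}(s',H').
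\end{aligned}$$

Here $\vec u$ is a tuple of variables among $x_1,\dots,x_{|\rho|}$. There are two kinds of *propositions*. The proposition $x_i=x_j$ holds if $\rho_i$ and $\rho_j$ exist and are equal. The proposition $\mathsf{new}$ holds if $\rho$ has a last entry that occurs neither in $H$ nor earlier in $\rho$.

**Definition 6.** Put $(s,H,\rho)\sim(s',H',\rho')$ if:

- $\pi\cdot(s,\rho)=(s',\rho')$ for some permutation $\pi$;
- $\rho_i\in H\iff\rho'_i\in H'$ for each $i$;
- $\min(|H|,N+1)=\min(|H'|,N+1)$.

This is an equivalence relation, and $\pi\cdot p\sim p$ for all $\pi$. The class $[p]$ is the ***type*** of $p$.

To count types, choose a representative of each orbit of $\mathcal S$, and an ordering of its support. We compute a *code* of a point as follows. Permute the point to $(s,H,\rho)$ with $s$ a representative, and record $s$ and $\min(|H|,N+1)$. Then, for each $j\le|\rho|$, look for $\rho_j$ in the list formed by $\mathrm{supp}(s)$ followed by $\rho_1,\dots,\rho_{j-1}$. If it occurs, record its first position. Otherwise record whether $\rho_j\in H$. A point may have several codes.

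**Lemma 7.** *Points with a common code have the same type. There are at most $4K$ codes, and hence at most $4K$ types.*

*Proof.* Let the permuted points be $(s,H,\rho)$ and $(s,H',\rho')$. The recorded positions show that fixing $\mathrm{supp}(s)$ and sending each $\rho_j$ to $\rho'_j$ is a well-defined injection. It extends to a permutation. The other two conditions of Definition 6 are read off the code, using $\mathrm{supp}(s)\subseteq H\cap H'$.

Each list has at most $r+M-1=N-1$ entries, so there are at most $N+1$ possible records for each $j$. The number of codes is therefore at most $n(N+2)\sum_{k\le M}(N+1)^k\le4K$. ∎

**Lemma 8.** *If $p\sim p'$, then $p$ and $p'$ satisfy the same propositions, and each move $p\xrightarrow{\alpha}q$ is matched by a move $p'\xrightarrow{\alpha}q'$ with $q\sim q'$.*

*Proof.* Permutations preserve moves, propositions and types. So we may assume that $p=(s,H,\rho)$ and $p'=(s,H',\rho)$, where $H$ and $H'$ agree on $U=U(p)$. The claims for propositions and for $\mathsf{set}$ are then immediate.

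A move $(t,\vec u)$ uses the same label $\ell$ at both points, and $\mathrm{supp}(\ell)\subseteq U$. By the threshold assumption, the same target states are available. Both histories gain the same set $\mathrm{supp}(\ell)\setminus H=\mathrm{supp}(\ell)\setminus H'$, so the targets are equivalent.

Suppose that $p$ pushes $a$. If $a\in U$, let $p'$ push $a$ too. Otherwise let it push some $a'\notin U$ with $a'\in H'\iff a\in H$. The targets are then equivalent via $(a\ a')$. Such an $a'$ clearly exists if $a\notin H$. If $a\in H$, it exists because either $|H'|>N\ge|U|$, or $|H'|=|H|$ and so $|H'\setminus U|=|H\setminus U|\ge1$. ∎

Let $\mathcal T$ be the finite Kripke structure of types. It inherits the propositions of points, and has $[p]\xrightarrow{\alpha}[q]$ whenever $p\xrightarrow{\alpha}q$. For a formula $\theta$ of the ordinary modal μ-calculus, write $[\![\theta]\!]^{\mathcal T}_V$ for its usual meaning, where the valuation $V$ sends variables to sets of types. By Lemma 8,

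$$[p]\in[\![\langle\alpha\rangle\theta]\!]^{\mathcal T}_V\iff p\xrightarrow{\alpha}q\text{ for some }q\text{ with }[q]\in[\![\theta]\!]^{\mathcal T}_V.\tag{4}$$

**Definition 9.** The ***translation*** $\psi^*$ of a subformula of $\phi$ leaves equations unchanged, commutes with $\neg$, $\lor$ and $\langle t,\vec u\rangle$, and satisfies

$$\begin{aligned}
(\textstyle\bigvee_x\chi)^*&=\langle\mathsf{push}\rangle\chi^*,\\
(\text{И}x.\chi)^*&=\langle\mathsf{push}\rangle(\mathsf{new}\land\chi^*),\\
X(\vec u)^*&=\langle\mathsf{set}(x_1,\dots,x_{k(X)},\vec u)\rangle X,\\
((\mu X(\vec x).\chi)(\vec u))^*&=\langle\mathsf{set}(x_1,\dots,x_{k(X)},\vec u)\rangle\,\mu X.\chi^*.
\end{aligned}$$

So a call to $X$ keeps the values that were in scope at its binder, drops the rest, and appends the arguments. Counting each action as one symbol, $\phi^*$ has size $O(|\phi_0|)$. The nesting of fixpoint binders, recursion variables and negations is unchanged, and so is the alternation depth.

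To compare the two semantics, we turn valuations into assignments. For a set $W$ of types and a tuple $\rho$, define

$$W_\rho(\vec b)=\{(s,H)\mid[s,H,\rho\vec b]\in W\},$$

where the length of $\vec b$ is the arity of the recursion variable concerned. Since permutations preserve types, the entries of $\rho$ support $W_\rho$. For a valuation $V$, put $V_\rho(X)=V(X)_{\rho_1\cdots\rho_{k(X)}}$.

**Lemma 10.** *Let $\psi$ be a subformula of $\phi$ of level $k$, and let $V$ be a valuation of the recursion variables in scope at $\psi$. For every point $(s,H,\rho)$ with $|\rho|=k$,*

$$(s,H)\in[\![\psi[\rho]]\!]_{V_\rho}\iff[s,H,\rho]\in[\![\psi^*]\!]^{\mathcal T}_V.$$

*Proof.* We use induction on $\psi$. Every $X$ in scope has $k(X)\le k$, so extending $\rho$ does not change $V_\rho$.

Equations and Boolean connectives are immediate. The cases $\bigvee_x\chi$ and $\langle t,\vec u\rangle\chi$ follow from (4) and the induction hypothesis. For $X(\vec u)$, both sides say that $[s,H,\rho_1\cdots\rho_{k(X)}\vec u[\rho]]\in V(X)$.

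Let $\psi=\text{И}x.\chi$. The point $(s,H,\rho a)$ satisfies $\mathsf{new}$ exactly when $a$ is outside $H$ and $\rho$, which holds for all but finitely many $a$. These points differ by swaps, so they have a single type $\tau$. The left side says that $\tau\in[\![\chi^*]\!]^{\mathcal T}_V$, by (3) and the induction hypothesis. The right side says the same, by (4).

Finally, let $\psi=(\mu X(\vec x).\chi)(\vec u)$, so that $k(X)=k$. The two fixpoints are those of

$$F(f)(\vec b)=[\![\chi[\rho\vec b]]\!]_{V_\rho[X\mapsto f]}\qquad\text{and}\qquad G(W)=[\![\chi^*]\!]^{\mathcal T}_{V[X\mapsto W]}.$$

As $(V[X\mapsto W])_{\rho\vec b}=V_\rho[X\mapsto W_\rho]$, the induction hypothesis gives $F(W_\rho)=G(W)_\rho$ for every $W$. Also $\emptyset_\rho=\bot$, so $F^i(\bot)=G^i(\emptyset)_\rho$ for all $i$. Since $\mathcal T$ is finite, $G^i(\emptyset)$ is eventually constant with value $\mathrm{lfp}\,G$. Thus $F^i(\bot)$ is eventually constant too, and $\mathrm{lfp}\,F=(\mathrm{lfp}\,G)_\rho$. Evaluating at $\vec u[\rho]$ and applying (4) completes the case. ∎

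In particular, for every configuration $(s_0,H_0)$,

$$(s_0,H_0)\in[\![\phi_0]\!]\iff[s_0,H_0,\vec a_0]\in[\![\phi^*]\!]^{\mathcal T}.\tag{5}$$

The right side is an ordinary finite model checking problem, which plain fixpoint iteration decides. To obtain the exponent in (2) we use the following classical bound. Appendix A states the published results behind it.

**Fact 11.** *Suppose that a closed formula of the ordinary μ-calculus has alternation depth at most $d\ge1$, and that its size times the number of states of a finite Kripke structure is $O(B)$. Then its truth at a given state can be decided in time $O(B^{\log d+6})$.*

**Theorem 12.** *Let $\mathcal L$ be a fresh-orbit-finite FLTS with $n$ orbits of states and register index $r$, and let $\phi_0$ be a closed firm μFHML formula of alternation depth $d$. Put $M=|\mathrm{supp}(\phi_0)|+\|\phi_0\|$ and $K=n(M+r+1)^{M+1}$. Assume that $\mathcal L$ has threshold $M+r+1$, a permutation oracle of cost $\Phi$, and successor listing in $O(K)$ steps. Then, after one pass over $H_0$, one can decide whether $(s_0,H_0)\in[\![\phi_0]\!]$ in time*

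$$O\big((|\phi_0|K)^{\log d+6}+n\,|\phi_0|\,K^2\,\Phi(M)\big).$$

*In particular, the bound (1) holds.*

*Proof.* Put $B=|\phi_0|K$. By (5), Lemma 7 and Fact 11, it suffices to construct the part of $\mathcal T$ reachable from $[s_0,H_0,\vec a_0]$ by the $O(|\phi_0|)$ actions in $\phi^*$.

We explore it, storing one point $p$ for each type found. Before storing $p$, we delete names outside $U(p)$ from its history for as long as the history has more than $N+1$ names. This preserves the type. By Lemma 8, only the moves of stored points need be followed. For $\mathsf{push}$ we try the names in $U(p)$, one other name in the history if there is one, and one name outside both. Any other choice gives the same type as one of these. So each stored point has $O(K)$ moves to examine per action, and there are $O(|\phi_0|K^2)$ in all.

To identify the type of a target, we compute a code for it. This takes at most $n$ oracle calls, with empty tuples, against the orbit representatives met so far. If all fail, the target's state becomes a new representative. We then look up the code in a table giving the types of earlier codes.

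Only when the code is new, which happens at most $4K$ times, do we compare the target with each stored point. A comparison checks that the two tuples have the same pattern of repetitions and that the last two conditions of Definition 6 hold. It then makes one oracle call, with repetitions removed.

Altogether there are $O(n|\phi_0|K^2)$ oracle calls, each costing at most $\Phi(M)$. Since $N<K$, the other work is $O(B^2)$ per move or comparison, even with linear search. Its total of $O(B^4)$ is absorbed by the first term. ∎

**Remark 13.** The exploration needs only one target of each type, so lists of length $O(K)$ always suffice. The listing assumption concerns the cost of finding them. If that cost is $T>K$, the exploration is slower by a factor $O(T/K)$ and nothing else changes.

For an FRA with $n$ control states and $r$ registers, given by its transition table, all the assumptions hold. The threshold is $0$, and the oracle matches registers in time $O(N^2+1)$. Listing takes $O(n(r+1)^2)$ steps. This is $O(K)$ whenever $\phi_0$ contains a modality, since FRA tags are unary and so $M\ge1$. The total time is therefore

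$$O\big((|\phi_0|\,n\,(M+r+1)^{M+1})^{\log d+6}\big).$$

## 5 Conclusion

Under the threshold and access assumptions of Theorem 12, model checking μFHML is ordinary μ-calculus model checking on at most $4n(M+r+1)^{M+1}$ states. A larger threshold $c$ can be handled by replacing the cap $N+1$ on history sizes with $c$, which gives $O(nc(N+1)^M)$ types. Any faster algorithm for finite parity games applies directly. For instance, the polynomial bound reported in the recent preprint [14] would remove $d$ from the exponent, though nothing above relies on it.

## A Proofs from Section 4

### Proof of Fact 11

We use two published results about finite structures.

- Truth of a μ-calculus formula at a state is decided by its evaluation game [4, 8]. This is a parity game whose positions pair a state with a subformula of the negation normal form, and whose priorities are $O(d)$. Here it has $O(B)$ positions and can be written down in time $O(B^3)$.
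- A parity game with at most $v$ positions, $e$ moves and priorities at most $2h$ can be solved in time $O\big(e\,v\binom{g+h}{g}\big)$, up to logarithmic factors, where $g=\lceil\log v\rceil+1$ [10, Section 4.2, in particular Lemma 6(1)].

It remains to check that the hidden constants do not affect the exponent. We may take $d=O(B)$, $v=\Theta(B)$, $e=O(B^2)$ and $h=O(d)$, so that $g=\log B+O(1)$. If $h\le g$, the binomial coefficient is at most $4^g=O(B^2)$. Otherwise it is at most

$$\frac{(2h)^g}{g!}\le\frac{d^{\log B}\,B^{O(1)}}{g!}=O(B^{\log d}),$$

because $g!$ outgrows every fixed power of $B$. In both cases the time is $O(B^{\log d+5})$ up to logarithmic factors, and hence $O(B^{\log d+6})$. ∎
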